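\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}\xspace}
\newcommand{\ELAN}{\ensuremath{\mathcal{EL}^+}\xspace}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\interp}[1]{|\!|#1|\!|}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\su}[2]{\mathit{suc}_{#1}(#2)}
\newcommand{\pr}[2]{\mathit{pre}_{#1}(#2)}
\newcommand{\simset}{\mathit{sim}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\purge}{\textsf{purge}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}

\title{Generating \EL Referring Expressions\\
in Expected Time $n^{3-1/(\log\log n)^5}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

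\begin{document}
\maketitle

\begin{abstract}
Areces, Figueira and Gor\'in showed that referring expressions in the
description logics \EL and \ELAN can be generated for the elements of
a model in time $O(nm)$, where $n$ counts the elements and $m$ the
facts. On dense models this is cubic. For any fixed vocabulary of
unary and binary relations, we solve the same problem with a
randomized word RAM algorithm that never errs and takes expected time
$O(n^{3-1/(\log\log n)^5})$. As in their result, formulas are
represented as directed acyclic graphs. The algorithm also computes
the simulation preorder, and it allows cycles in the model. The saving
over $n^3$ exceeds $2^{(\log n)^{1-\varepsilon}}$ for every
$\varepsilon>0$, but it is not a fixed power of $n$, and we obtain no
improvement on sparse models.
\end{abstract}

\section{The cost of referring}\label{sec:intro}

To refer to an object in a scene, a speaker needs a property that this
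object has and all the others lack. Finding such a property is the
content determination step in the generation of referring expressions
(GRE); see~\cite{KD12} for a survey. If the scene is a relational
model and properties are formulas of a language $\gL$, as proposed
in~\cite{AKS08}, the task becomes a precise computational problem whose
cost depends on $\gL$.

Areces, Figueira and Gor\'in~\cite[Theorem~2]{AFG10} proved that for
\EL and \ELAN the problem can be solved in time $O(nm)$ on a model with
$n$ elements and $m\ge n$ facts. They attach formulas to the steps of
an algorithm that computes the \emph{simulation preorder} within that
bound~\cite{HHK95,BP95}. Later simulation algorithms replace the factor
$n$ by the number of simulation classes~\cite{RT10,Cec17}. This does
not help when every element has a referring expression, since there
are then $n$ classes, and the worst case remains cubic.

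Cairo and Rizzi~\cite{CR17} asked whether simulation can be computed in
subcubic time. They showed that it is at least as hard as Boolean
matrix multiplication, and that fast matrix multiplication solves the
\emph{acyclic} case. For models with cycles they obtained subcubic
verification, but no faster algorithm. The difficulty is that the
refinement may run for $\Theta(n^2)$ rounds, each depending on the one
before, so there is no evident batch of work to hand to a matrix
product. We know of no published algorithm for general models that
saves more than logarithmic factors over $n^3$.

In this article we compute the simulation preorder of an arbitrary
model over a fixed vocabulary, together with a referring expression for
each element that has one, in expected time
\[
O\bigl(n^{3-1/(\log\log n)^5}\bigr).
\]
This improves on $O(nm)$ as soon as $m$ grows faster than
$n^{2-1/(\log\log n)^5}$. Running the two algorithms side by side gives
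the smaller of the two bounds on every input.

Our method speeds up operations that arrive one at a time, and its
closest relative is online matrix--vector multiplication~\cite{HKNS15}.
The best published saving we know for that problem is the factor
$2^{\Omega(\sqrt{\log n})}$ of Larsen and Williams~\cite{LW17}; the
recent polynomial savings of~\cite{AV26} concern variants in which the
algorithm receives hints. We need a larger saving, and we need it on
very narrow matrices, so we build the required data structure from
scratch.

In \S\ref{sec:technical} we fix the problem and reduce it to finding a
certificate that can be checked quickly. In \S\ref{sec:tables} we show
how to add up any subset of a block of columns at nearly the cost of
reading one column. In \S\ref{sec:trackers} we use this to follow a
shrinking set of candidates, and in \S\ref{sec:combining} we assemble
the algorithm and prove the main result, Theorem~\ref{thm:main}. The
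size of the output is discussed in \S\ref{sec:size}.

\section{Describing elements and telling them apart}\label{sec:technical}

Fix a finite vocabulary of unary and binary relation symbols. Let
$\gM=\tup{\Delta,\interp{\cdot}}$ be a finite model with $n=\#\Delta$.
For a binary symbol $r$, we write $\su{r}{u}$ and $\pr{r}{u}$ for the
sets of $r$-successors and $r$-predecessors of $u$. Running times refer
to a RAM with words of $O(\log n)$ bits and access to random bits.
Logarithms are binary, $[n]=\{1,\dots,n\}$, and $n$ is assumed to be
sufficiently large.

\subsection{The two languages}

The formulas of \EL are built from $\top$ and the unary symbols $p$
using $\varphi\land\psi$ and $\exists r.\varphi$. The last formula
holds at $u$ if $\varphi$ holds at some element of $\su{r}{u}$. The
language \ELAN also has the literals $\lnot p$. From now on $\gL$ is
either of the two. A formula $\varphi\in\gL$ is an \emph{$\gL$-referring
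expression} ($\gL$-RE) for $u$ if its extension $\interp{\varphi}$ is
$\{u\}$. As in~\cite{AFG10}, the targets are single elements, and
formulas are stored as a directed acyclic graph (DAG) in which
subformulas may be shared.

Let $\alpha(u)$ be the conjunction of the literals of $\gL$ that hold
at $u$. A relation ${\sim}\subseteq\Delta^2$ is an
\emph{$\gL$-simulation} if $u\sim w$ implies that
$w\in\interp{\alpha(u)}$ and that, for every $r$ and every
$v\in\su{r}{u}$, some $w'\in\su{r}{w}$ has $v\sim w'$. The
\emph{simulator set} $\simset_\gL(u)$ consists of the elements $w$ such
that $u\sim w$ for some $\gL$-simulation. By induction on formulas, an
$\gL$-formula that holds at $u$ holds throughout $\simset_\gL(u)$.

It therefore suffices to compute, for every $u$, the set
$\simset_\gL(u)$ and a formula $F(u)$ with exactly this extension. If
the set is $\{u\}$, then $F(u)$ is an $\gL$-RE for $u$. Otherwise $u$
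has none.

\subsection{Certifying a refinement}

A refinement algorithm discards pairs $(u,w)$ one by one, as it learns
that $w$ does not simulate $u$. We record when and why each pair is
discarded. A \emph{certificate} is a map
$\tau:\Delta^2\to\{0,\dots,n^2\}\cup\{\infty\}$, together with a
\emph{reason} $(r,v)$ for every pair with $0<\tau(u,w)<\infty$, such
that:
\begin{enumerate}
\item[(a)] $\tau(u,w)=0$ if and only if $w\notin\interp{\alpha(u)}$;
\item[(b)] if $(u,w)$ has reason $(r,v)$, then $v\in\su{r}{u}$ and
$\tau(v,w')<\tau(u,w)$ for all $w'\in\su{r}{w}$;
\item[(c)] if $\tau(u,w)=\infty$ and $v\in\su{r}{u}$, then
$\tau(v,w')=\infty$ for some $w'\in\su{r}{w}$.
\end{enumerate}
The next lemma puts together the formula construction of~\cite{AFG10}
and the verification method of~\cite{CR17}. It uses one external
result: the $(\max,\min)$-product of two $n\times n$ matrices, and in
particular their Boolean product, can be computed deterministically in
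time $O(n^{2.8})$~\cite{VWY07}.

\begin{lem}\label{lem:cert}
A proposed certificate can be checked in time $O(n^{2.8})$. From a
certificate one can compute, in time $O(n^2)$, all the sets
$\simset_\gL(u)$ and a DAG of size $O(n^2)$ containing $\gL$-formulas
$F(u)$ with $\interp{F(u)}=\simset_\gL(u)$.
\end{lem}

\begin{proof}
Condition (a) is checked directly. For each $r$, one
$(\max,\min)$-product gives all the values
$\mu_r(v,w)=\max\{\tau(v,w')\mid w'\in\su{r}{w}\}$, where
$\max\emptyset=-\infty$. Condition (b) then takes constant time per
pair. For (c), take the Boolean product of the matrix of $r$ with the
matrix of the predicate $\mu_r(v,w)<\infty$. It must vanish wherever
$\tau=\infty$.

To build the formulas, start with $F(u):=\alpha(u)$. Sort the pairs
that have a reason by their value of $\tau$, using bucket sort. For
each such pair $(u,w)$ in turn, with reason $(r,v)$, set
$F(u):=F(u)\land\exists r.F(v)$. This adds two nodes to the DAG.

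Since $v\in\su{r}{u}$, every element satisfies its own formula at all
times. Moreover $w\notin\interp{F(u)}$ from the moment $(u,w)$ is
processed, or from the start if $\tau(u,w)=0$. This follows by induction
on $\tau$, because by (b) no $r$-successor of $w$ satisfies $F(v)$ at
that moment. By (a) and (c), the pairs with $\tau=\infty$ form an
$\gL$-simulation. So at the end
\[
\interp{F(u)}\subseteq\{w\mid\tau(u,w)=\infty\}
\subseteq\simset_\gL(u)\subseteq\interp{F(u)},
\]
where the last inclusion holds because $u$ satisfies $F(u)$.
\end{proof}

\section{Sums of columns via table lookups}\label{sec:tables}

Let $M$ be a matrix with $b$ columns. By tabulating $Mx$ for all
$x\in\{0,1\}^b$, one can answer a query $x$ with one lookup per row.
This is the method of the Four Russians~\cite{ADKF70}, and polynomial
space limits it to $b=O(\log n)$. We will reach much larger $b$ by
letting each table mix many rows.

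Let $\FF$ be a finite field of characteristic $2$. A \emph{scheme of
width $b$} consists of a \emph{decoder} $\Gamma\in\FF^{W\times t}$ with
columns $\gamma_1,\dots,\gamma_t$, a finite set $Z$ of
\emph{addresses}, maps $z_j:\FF^b\to Z$, and row vectors
$Q_j(y,z)\in\FF^{1\times W}$, such that
\begin{equation}\label{eq:scheme}
\sum_{j=1}^t\gamma_j\,Q_j\bigl(y,z_j(x)\bigr)=x_y\,I_W
\qquad\text{for all $x\in\FF^b$ and $y\in[b]$.}
\end{equation}
Its \emph{parameters} are $(W,t,\#Z)$. Given $M\in\FF^{W\times b}$ with
columns $M_y$, we store the $t$ tables $T_j(z)=\sum_yQ_j(y,z)M_y$.
Multiplying \eqref{eq:scheme} by $M_y$ and summing over $y$ gives
\begin{equation}\label{eq:lookup}
Mx=\sum_{j=1}^t\gamma_j\,T_j\bigl(z_j(x)\bigr).
\end{equation}
Thus a product takes $t/W$ lookups per row. Plain tabulation is the
\emph{trivial scheme}, with $W=t=1$, $\Gamma=1$, $Z=\FF^b$, $z_1(x)=x$
and $Q_1(y,z)=z_y$.

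We will obtain a scheme of width $2^k$ from two copies of a scheme of
width slightly above $2^{k/2}$. Put
\[
h(k)=\Bigl\lceil \frac k2+\frac{k}{(\log k)^{9/8}}\Bigr\rceil ,
\]
and let $\lambda(k)$ be the least power of two that is at least
$(\log k)^{5/4}$.

\subsection{Confining the errors to few rows}

Rows will be indexed by a group $G$. Each column $y$ gets a family of
shifts $\sigma_c(y)\in G$. For a suitable $c$, undoing the shift of $y$
and then applying that of any other column leads into a small set
$B_y$. This arrangement is modelled on zigzag codes~\cite{TWB13}. The
use of inner products with nearly disjoint sets, which keeps $G$ small,
comes from constructions of Ruzsa--Szemer\'edi
graphs~\cite{FLNRRS02,GKK12}.

\begin{lem}\label{lem:shifts}
Let $k$ be larger than a suitable absolute constant, and let $h=h(k)$
and $\lambda=\lambda(k)$. Let $H\ge\lambda^2$ be a power of two,
$q=2H-1$ and $G=\ZZ_q^{64\lambda^3h}$. For $y\in[2^k]$, $c\in\{0,1\}^h$
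and $a\in G$, one can construct in time $(\#G)^{O(1)}$ shifts
$\sigma_c(y)\in G$, sets $B_y\subseteq G$ and choices
$c(a,y)\in\{0,1\}^h$ such that:
\begin{enumerate}
\item[(i)] if $c=c(a,y)$ and $y'\ne y$, then
$a-\sigma_c(y)+\sigma_c(y')\in B_y$;
\item[(ii)] $(\#B_y/\#G)^2\le2^{-k}/6$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider strings of length $\lambda^2$ over an alphabet of $64\lambda$
letters. Call two strings \emph{close} if they agree in at least
$\lambda$ positions. A random string is close to a given one with
probability at most
\[
\binom{\lambda^2}{\lambda}(64\lambda)^{-\lambda}
\le(e/64)^\lambda\le2^{-4\lambda}.
\]
Say that two $h$-tuples of strings \emph{conflict} if they are close in
at least $h/\lambda$ components. A given tuple conflicts with at most a
fraction $2^h(2^{-4\lambda})^{h/\lambda}=2^{-3h}$ of all tuples. Since
$k\le2h$, we can choose greedily $2^k$ tuples without conflicts between
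them. We identify the columns with these tuples, writing
$y=(y_1,\dots,y_h)$.

Encode a string $s$ by the vector $\hat s\in\{0,1\}^{64\lambda^3}$ that
marks its pairs of position and letter. Then $\tup{\hat s,\hat s'}$
counts the positions where $s$ and $s'$ agree. Write $a\in G$ as
$(a_1,\dots,a_h)$ with $a_i\in\ZZ_q^{64\lambda^3}$, and define the
\emph{phases} of $a$ and the shifts by
\[
\phi_{y,i}(a)=\tup{a_i,\hat y_i}\bmod q\ \in\{0,\dots,2H-2\},
\qquad
\sigma_c(y)=\Bigl(c_i\,\frac{H}{\lambda^2}\,\hat y_i\Bigr)_{i\in[h]}.
\]
Let the $i$th bit of $c(a,y)$ be $1$ exactly when
$\phi_{y,i}(a)\ge H$. Let $B_y$ consist of those $a$ for which fewer
than $h/\lambda$ indices $i$ have $\phi_{y,i}(a)\ge H+H/\lambda$.

Let $c=c(a,y)$. Subtracting $\sigma_c(y)$ from $a$ lowers $\phi_{y,i}$
by $c_iH$, so all these phases become smaller than $H$. If $y_i$ and
$y'_i$ are not close, adding $\sigma_c(y')$ then raises $\phi_{y,i}$ by
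less than $H/\lambda$. As $y$ and $y'$ do not conflict, this proves (i).

For uniform $a$, the phases $\phi_{y,1}(a),\dots,\phi_{y,h}(a)$ are
uniform and independent. Each is below $H+H/\lambda$ with probability
$\frac12(1+1/\lambda)(1+1/q)\le\frac12e^{2/\lambda}<1$. There are at
most $(e\lambda)^{h/\lambda}$ sets of fewer than $h/\lambda$ indices.
Therefore
\[
\frac{\#B_y}{\#G}
\le(e\lambda)^{h/\lambda}\Bigl(\tfrac12e^{2/\lambda}\Bigr)^{h-h/\lambda}
\le2^{-h}(64\lambda)^{h/\lambda}.
\]
So (ii) holds provided that
$2h-k\ge(2h/\lambda)\log(64\lambda)+\log6$. The left side is at least
$2k/(\log k)^{9/8}$, and the right side is
$O(k\log\log k/(\log k)^{5/4})$, so this is true for large $k$.
Finally, there are at most $\#G$ tuples of strings, which gives the
time bound.
\end{proof}

\subsection{Squaring the width}

Each $B_y$ has density roughly $2^{-k/2}$, which is too large to let us
discard all $2^k$ of them. We therefore use three copies of $G$ and
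take a majority, in the spirit of von Neumann~\cite{vN56}. An error
then needs two bad copies at once. It matters that in characteristic
$2$ the majority $X_1X_2+X_1X_3+X_2X_3$ has degree only two, so that a
table has to consult only two copies.

\begin{lem}\label{lem:square}
In the setting of Lemma~\ref{lem:shifts}, let $\#\FF=2H$. A scheme of
width $2^h$ with parameters $(W,t,\#Z)$ and decoder $\Gamma$ yields a
scheme of width $2^k$ with parameters $(W_0W^2,\,t_0t^2,\,(\#Z)^2)$ and
decoder $\Gamma_0\otimes\Gamma\otimes\Gamma$, where
$W_0\le t_0=3(\#G)^3\le6W_0$. The map $\Gamma_0$ adds three arrays
indexed by $G^3$, applies the Fourier transform of $G^3$, and drops
some coordinates.
\end{lem}

\begin{proof}
Let $\xi\in\FF^{2^k}$, and let $(\delta_a)_{a\in G}$ be the standard
basis of $\FF^G$. Define linear maps on $\FF^G$ by
\[
D_c\,\delta_a=\sum_{y'}\xi_{y'}\,\delta_{a+\sigma_c(y')},
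\qquad
X_{y,c}\,\delta_a=
\begin{cases}
\delta_{a-\sigma_c(y)}&\text{if }c=c(a,y),\\
0&\text{otherwise.}
\end{cases}
\]
Note that $D_c$ does not depend on $y$, and $X_{y,c}$ does not depend on
$\xi$. Put $C_y=\sum_cD_cX_{y,c}$. In $C_y\delta_a$, the term with
$y'=y$ is $\xi_y\delta_a$. By Lemma~\ref{lem:shifts}(i) we get
$C_y=\xi_yI+E_y$, where every vector in the image of $E_y$ is supported
on $B_y$.

On $\FF^{G^3}=\FF^G\otimes\FF^G\otimes\FF^G$, let a superscript $(i)$
mean that a map acts on the $i$th factor. Since $2=0$ in $\FF$,
\begin{equation}\label{eq:majority}
\sum_{i<i'}C_y^{(i)}C_y^{(i')}
=3\xi_y^2I+2\xi_y\sum_iE_y^{(i)}+\sum_{i<i'}E_y^{(i)}E_y^{(i')}
=\xi_y^2I+\sum_{i<i'}E_y^{(i)}E_y^{(i')}.
\end{equation}
Let $R\subseteq G^3$ be the set of triples that do not have two
coordinates in the same $B_y$, for any $y$. Put $W_0=\#R$. By
Lemma~\ref{lem:shifts}(ii), we have excluded at most a fraction
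$3\cdot2^k\cdot2^{-k}/6=1/2$ of the triples. The coordinate projection
$\Pi:\FF^{G^3}\to\FF^R$ annihilates the last sum in
\eqref{eq:majority}. Maps on different factors commute, so
\begin{equation}\label{eq:projected}
\xi_y^2\,I_{W_0}=\sum_{i<i'}\sum_{c,c'}
\Pi\,D_c^{(i)}D_{c'}^{(i')}\,X_{y,c}^{(i)}X_{y,c'}^{(i')}\,\Pi^{\mathsf T}.
\end{equation}

The maps $D_c$ are convolutions, and we diagonalize them, as is done in
group-theoretic matrix multiplication~\cite{CU03}. Let $\zeta$ generate
the multiplicative group of $\FF$, which has order $q$. For
$a,\chi\in G^3$ let $\Phi(a,\chi)=\zeta^{-\tup{a,\chi}}$. Since $\#G$ is
odd, $\Phi^{-1}(\chi,a)=\zeta^{\tup{a,\chi}}$. The matrix
$\Phi^{-1}D_c^{(i)}\Phi$ is diagonal, and its entry at
$\chi=(\chi_1,\chi_2,\chi_3)$ is
\[
\ell_{\chi_i,c}(\xi)=\sum_{y'}\xi_{y'}\,\zeta^{\tup{\sigma_c(y'),\chi_i}}.
\]
For each of the $t_0$ triples $s=(i,i',\chi)$ with $i<i'$, define
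\begin{align*}
\gamma^0_s&=\Pi\Phi\,\delta_\chi, &
L_s\xi&=\bigl(\ell_{\chi_i,c}(\xi)\bigr)_c\in\FF^{2^h},\\
Q^0_s(y,c,c')&=\delta_\chi^{\mathsf T}\,\Phi^{-1}
X_{y,c}^{(i)}X_{y,c'}^{(i')}\,\Pi^{\mathsf T}, &
L'_s\xi&=\bigl(\ell_{\chi_{i'},c}(\xi)\bigr)_c\in\FF^{2^h}.
\end{align*}
Then \eqref{eq:projected} reads
\begin{equation}\label{eq:split}
\xi_y^2\,I_{W_0}=\sum_s\sum_{c,c'}
(L_s\xi)_c\,(L'_s\xi)_{c'}\;\gamma^0_s\,Q^0_s(y,c,c').
\end{equation}
The matrix $\Gamma_0$ with columns $\gamma^0_s$ has the stated form.

It remains to supply the two scalar factors in \eqref{eq:split} by
means of the given scheme. Squaring is a bijection of $\FF$, so for a
query $x\in\FF^{2^k}$ we can let $\xi$ be its coordinatewise square
root. The new scheme has one table for each $(s,j,j')$ with
$j,j'\in[t]$. Its decoder column is
$\gamma^0_s\otimes\gamma_j\otimes\gamma_{j'}$, its address is
$\bigl(z_j(L_s\xi),z_{j'}(L'_s\xi)\bigr)$, and its row vectors are
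\[
Q_{s,j,j'}\bigl(y,(z,z')\bigr)
=\sum_{c,c'}Q^0_s(y,c,c')\otimes Q_j(c,z)\otimes Q_{j'}(c',z').
\]
To check \eqref{eq:scheme}, sum over $j$ and $j'$ first. By
\eqref{eq:scheme} for the given scheme, the second and third tensor
factors become $(L_s\xi)_cI_W$ and $(L'_s\xi)_{c'}I_W$. By
\eqref{eq:split}, the total is $\xi_y^2I=x_yI$.
\end{proof}

\subsection{Iterating the construction}

\begin{thm}\label{thm:scheme}
For every large $k$ there is a scheme of width $2^k$, over a field of
characteristic $2$ and size $(\log k)^{O(1)}$, such that
\[
1\le t/W\le2^{k/20}
\qquad\text{and}\qquad
\log(t\cdot\#Z)=O\bigl(k(\log k)^{19/4}\log\log k\bigr).
\]
Constructing the scheme, and computing all addresses of a query, take
time $(t\cdot\#Z)^{O(1)}$. The decoder can be applied in time
$t\,k^{O(1)}$.
\end{thm}

\begin{proof}
Take $H=\lambda(k)^2$ and $\#\FF=2H$. Since $\lambda$ is nondecreasing,
this field is suitable for all smaller widths as well. Let $k_*\ge240$
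be a large constant. Put $k_0=k$ and $k_{i+1}=h(k_i)$, and stop at the
first index $J$ with $k_J<k_*$. For $i<J$ we have
\[
\frac{k_i}2\le k_{i+1}
\le\frac{k_i}2\Bigl(1+\frac3{(\log k_i)^{9/8}}\Bigr)\le\frac{2k_i}3 .
\]
Hence $J=O(\log k)$ and
\[
\sum_{i<J}(\log k_i)^{-9/8}\le\sum_{d\ge0}(\log k_*+d/2)^{-9/8}.
\]
The last series tends to $0$ as $k_*$ grows. We can thus fix $k_*$,
independently of $k$, so that $2^ik_i\le2k$ for all $i\le J$. As
$k_J\ge k_*/2$, this gives $2^J\le4k/k_*$.

Start from the trivial scheme of width $2^{k_J}$ and apply
Lemma~\ref{lem:square} $J$ times. Let $G_i$ be the group used to reach
width $2^{k_i}$. Its factor $\Gamma_0$ occurs $2^i$ times in the final
decoder. Therefore
\begin{align*}
t/W&\le6^{2^J}\le6^{4k/k_*}\le2^{k/20},\\
\log t&=\sum_{i<J}2^i\log\bigl(3(\#G_i)^3\bigr)
=O\bigl(Jk\,\lambda(k)^3\log\#\FF\bigr)
=O\bigl(k(\log k)^{19/4}\log\log k\bigr),\\
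\log\#Z&=2^J\,2^{k_J}\log\#\FF=O(k\log\log k).
\end{align*}
The explicit formulas in the two lemmas can be evaluated in time
polynomial in $t\cdot\#Z$; note that $2^k\le t$.

To apply the decoder, apply its tensor factors one after another, and
carry out each Fourier transform one $\ZZ_q$-coordinate at a time. The
array never has more than $t$ entries. There are $O(\log t)$ coordinates
in all, and each costs $O(qt)$ field operations. These take constant
time with precomputed tables.
\end{proof}

For the rest of the article, set
\[
\beta=2^{\lceil\log n/(\log\log n)^5\rceil},\qquad b=\beta^{10}.
\]
Consider a family of sets $N(1),\dots,N(n)\subseteq[n]$, and divide its
indices into consecutive \emph{blocks} of size $b$, the last one
possibly shorter.

\begin{cor}\label{cor:union}
The family can be preprocessed in time $n^{2+o(1)}$ so that, for any
subset $I$ of a block, $\bigcup_{i\in I}N(i)$ can be computed in time
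$O(n\beta)$. The answer is wrong with probability at most $n^{-11}$,
over random bits drawn for that query alone.
\end{cor}

\begin{proof}
Use Theorem~\ref{thm:scheme} with $2^k=b$. Then $t\cdot\#Z=n^{o(1)}$ and
$t/W\le\beta^{1/2}$. For each block, form the $n\times b$ matrix whose
columns are the characteristic vectors of its sets. Cut it into pieces
of $W$ rows, padding with zeros, and store the tables of each piece.
This is deterministic and takes time $n^{2+o(1)}$ in total.

By \eqref{eq:lookup}, the sum modulo $2$ of any set of columns of a
block can now be found in time
$\lceil n/W\rceil\,t\,k^{O(1)}+n^{o(1)}=n\beta^{1/2}(\log n)^{O(1)}$.
Compute this sum for $\lceil12\log n\rceil$ independent uniform subsets
of $I$, and return the positions that are nonzero at least once. A
position outside the union is always zero. A position inside it is
nonzero with probability $1/2$ in each trial, so it is missed with
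probability at most $n^{-12}$. The time bound follows because $\beta$
exceeds every fixed power of $\log n$.
\end{proof}

\section{Refinement via trackers}\label{sec:trackers}

During a refinement, sets of candidates shrink, and we need to know how
they meet the fixed sets of successors and predecessors. A
\emph{tracker} for a family $N(1),\dots,N(n)$ is a data structure that
holds a set $U\subseteq[n]$, accepts deletions from $U$, and offers two
services.
\begin{itemize}
\item It \emph{reports} each index $i$ once, as soon as $N(i)\cap U$ is
empty. This may happen at initialization.
\item On a call $\purge(i)$, it returns $N(i)\cap U$. The caller may use
each $i$ at most once, and must delete the returned elements from $U$
before its next call.
\end{itemize}
Keeping a counter for every index costs $\Theta(n^2)$ over the life of a
tracker for a dense family. We keep a counter only once $N(i)\cap U$ has
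become small. As in~\cite{LW17}, sampling tells dense parts from sparse
ones, and only the sparse parts are listed.

Let $D=\lceil n/\beta^6\rceil$ and $g=\beta^3$. Every index is either
\emph{listed} or \emph{unlisted}, and initially all are unlisted. We run
Algorithm~\ref{alg:refresh} at initialization and immediately after
every $D$th deletion.

\begin{algorithm}[ht]
\small\DontPrintSemicolon
\caption{\small Refreshing a tracker}\label{alg:refresh}
$s:=\lceil100\beta^6\log n\rceil$\;
\ForEach{unlisted index $i$}{
  draw $s$ independent uniform elements of $[n]$\;
  mark $i$ if at most $3Ds/n$ of them lie in $N(i)\cap U$\;
}
\ForEach{block}{
  split its newly marked indices into groups of size $g$ and at most
  one smaller nonempty group\;
  \ForEach{group $I$}{
    $V:=U\cap\bigcup_{i\in I}N(i)$, using Corollary~\ref{cor:union}\;
    \ForEach{$i\in I$}{
      scan $V$, store the list $N(i)\cap V$, and declare $i$ listed\;
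    }
  }
}
\end{algorithm}

A listed index has a counter for the elements of its list that remain
in $U$, and it is reported when this counter is first seen to be zero.
Every element of $U$ has pointers to the lists that contain it, so its
deletion updates just those counters. To answer $\purge(i)$, we scan the
list of $i$ if there is one, and all of $[n]$ otherwise.

\begin{lem}\label{lem:tracker}
Suppose the family has been preprocessed as in
Corollary~\ref{cor:union}. With probability $1-O(n^{-10})$, a tracker
works correctly and uses total time $O(n^2/\beta^2)$. This holds even
if the operations depend on its earlier answers.
\end{lem}

\begin{proof}
There are at most $n/D+1\le\beta^6+1$ refreshes. Say that a sampling
test \emph{fails} if it marks an index with $\#(N(i)\cap U)>4D$, or
leaves unmarked one with $\#(N(i)\cap U)\le2D$. Since
$Ds/n\ge100\log n$, Chernoff's bound shows that a test fails with
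probability at most $e^{-Ds/(8n)}\le n^{-12}$. There are $n^{1+o(1)}$
tests and at most $n$ groups. Each test and each union uses new random
bits, so its error bound holds conditionally on the whole past. Thus,
with probability $1-O(n^{-10})$, no test fails and all unions are
correct. Assume this from now on.

When a list is created, it equals $N(i)\cap U$ and has at most $4D$
elements. An index left unlisted by a refresh has more than $2D$
elements in $U$, so it keeps more than $D$ of them up to the next
refresh. In particular, no report is missed, and the tracker is correct.

Sampling takes time $n^{1+o(1)}$ in total. Each index joins at most one
group, so the number of groups is at most
\[
n/g+(\beta^6+1)\lceil n/b\rceil=O(n/\beta^3).
\]
For one group, computing $V$ costs $O(n\beta)$. Since $\#V\le4gD$, the
scans of $V$ cost $O(g^2D)=O(n)$. All groups together therefore cost
$O(n^2/\beta^2)$.

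The lists have total length at most $4nD=O(n^2/\beta^6)$. This bounds
the work on counters and the calls $\purge(i)$ with $i$ listed. A call
with $i$ unlisted costs $O(n)$, but it returns more than $D$ elements,
which are then deleted. So there are at most $\beta^6$ such calls.
\end{proof}

\section{Combining the trackers}\label{sec:combining}

We can now run the refinement of~\cite{HHK95,AFG10} with trackers in
place of counters. Identify $\Delta$ with $[n]$. Let $S(u)$ be the
current set of candidates to simulate $u$, and let
$S^{-1}(w)=\{u\mid w\in S(u)\}$. For every binary symbol $r$ we use two
kinds of trackers:
\begin{itemize}
\item $\mathsf{Out}_{r,v}$ holds $S(v)$, for the family
$w\mapsto\su{r}{w}$;
\item $\mathsf{In}_{r,w}$ holds $S^{-1}(w)$, for the family
$v\mapsto\pr{r}{v}$.
\end{itemize}
The first kind detects that $w$ can no longer match an $r$-step to $v$.
The second finds the elements $u$ that lose the candidate $w$ as a
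result. Whenever $\mathsf{Out}_{r,v}$ reports $w$, we put $(r,v,w)$ in a
queue. Reports from the trackers $\mathsf{In}_{r,w}$ are ignored. The
procedure is shown in Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\small\DontPrintSemicolon
\caption{\small Computing a certificate}\label{alg:main}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a finite model $\gM=\tup{\Delta,\interp{\cdot}}$}
\Output{a map $\tau$ and its reasons}
\BlankLine
preprocess the successor and predecessor families of each $r$\;
\ForEach{$u\in\Delta$}{
  $S(u):=\interp{\alpha(u)}$\;
  set $\tau(u,w):=\infty$ for $w\in S(u)$, and $\tau(u,w):=0$ for all other $w$\;
}
initialize all trackers, and set $\mathit{clock}:=0$\;
\While{the queue is not empty}{
  remove a triple $(r,v,w)$ from the queue\;
  \ForEach{$u$ returned by $\mathsf{In}_{r,w}.\purge(v)$}{
    $\mathit{clock}:=\mathit{clock}+1$\;
    $\tau(u,w):=\mathit{clock}$, with reason $(r,v)$\;
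    delete $w$ from $S(u)$, updating $\mathsf{Out}_{r',u}$ and
    $\mathsf{In}_{r',w}$ for all $r'$\;
  }
}
\end{algorithm}

\begin{thm}\label{thm:main}
Fix a finite vocabulary of unary and binary relations, and let $\gL$ be
\EL or \ELAN. There is a randomized algorithm that, given a model with
$n$ elements, computes all the sets $\simset_\gL(u)$ and a DAG of size
$O(n^2)$ containing $\gL$-formulas $F(u)$ with
$\interp{F(u)}=\simset_\gL(u)$. Its output is always correct, and its
expected running time is
\[
O\bigl(n^{3-1/(\log\log n)^5}\bigr).
\]
In particular, within this time it finds an $\gL$-RE for every element
that has one, and identifies the elements that have none.
\end{thm}

\begin{proof}
Algorithm~\ref{alg:main} uses $O(n)$ trackers. They share a constant
number of families, whose preprocessing takes time $n^{2+o(1)}$. As long
as the trackers work correctly, each triple enters the queue at most
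once, and the elements returned by a purge are deleted at once. The
conditions on the caller are thus respected. By Lemma~\ref{lem:tracker},
with probability $1-O(n^{-9})$ all trackers work correctly and the total
time is $O(n^3/\beta^2)$.

In that event the output is a certificate. Condition (a) holds by
initialization. When $(r,v,w)$ enters the queue, all $r$-successors of
$w$ are already outside $S(v)$, and the later purge returns only
$r$-predecessors of $v$. This gives (b). For (c), suppose that
$v\in\su{r}{u}$ and that $\su{r}{w}\cap S(v)$ is empty at the end. Then
$(r,v,w)$ was reported and processed, and afterwards $w\notin S(u)$. So
$\tau(u,w)\ne\infty$.

Now stop Algorithm~\ref{alg:main} if it exceeds its time bound, and
otherwise check its output by Lemma~\ref{lem:cert}. Repeat with new
random bits until a certificate is found. The expected number of
attempts is $1+o(1)$, and each costs $O(n^3/\beta^2+n^{2.8})$.
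Lemma~\ref{lem:cert} then produces the sets and the formulas. The bound
follows from $\beta\ge n^{1/(\log\log n)^5}$.
\end{proof}

\section{On the size of the output}\label{sec:size}

Sharing subformulas is essential to Theorem~\ref{thm:main}. Figueira and
Gor\'in~\cite{FG10} showed that shortest modal descriptions, written out
as trees, have no polynomial size bound. With sharing, the construction
of~\cite{AFG10} adds one conjunct per discarded pair, and our faster
refinement keeps the resulting $O(n^2)$ size. For \EL, the familiar
example of two cycles of coprime lengths shows that this size cannot be
reduced, even for one target.

\begin{ex}
For $d\ge2$, take $r$-cycles $(u_i)_{i\in\ZZ_d}$ and
$(w_j)_{j\in\ZZ_{d+1}}$, so that $n=2d+1$. Let $p$ hold at $u_0$ and at
every $w_j$ except $w_0$. Each element has exactly one successor. Hence,
on this model, an \EL-formula is equivalent to a conjunction of formulas
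$(\exists r.)^sp$, with $s$ at most its nesting depth.

Such a conjunct holds at $u_1$ exactly when $s\equiv-1\pmod d$. By the
Chinese remainder theorem, those with $s<d(d+1)$ together exclude every
other element, so $u_1$ has an \EL-RE. To exclude $w_1$, one of the
conjuncts must also have $s\equiv-1\pmod{d+1}$, and so
$s\ge d(d+1)-1$. Any DAG for an \EL-RE of $u_1$ therefore has at least
$(n^2-5)/4$ nodes.
\end{ex}

\section{Conclusions}\label{sec:conclusions}

The cubic cost of generating \EL and \ELAN referring expressions is not
inherent, even on models with cycles. The order in which candidates are
discarded may be unpredictable, but the relations of the model stay
fixed. They can be tabulated so that a large group of successor or
predecessor sets is examined at nearly the price of one.

The result has clear limits. The algorithm is randomized, its constants
are far too large for practical use, and its lists may occupy much more
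than quadratic memory. It does not improve the $O(nm)$ bound on sparse
models.

Nor have we obtained time $O(n^{3-\varepsilon})$ for a fixed
$\varepsilon>0$. The loss lies in Theorem~\ref{thm:scheme}, where each
of the $\Theta(\log k)$ levels enlarges the set of rows. Schemes with
the other properties stated there, but with $\log(t\cdot\#Z)=O(k)$,
would allow $\beta$ to be a small fixed power of $n$. The arguments of
\S\ref{sec:trackers} and \S\ref{sec:combining} would then give such a
bound.

\end{document}
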